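# CHUNG'S LIL FOR BIASED RESIDUALS: THE ROLE OF THE ERROR TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much bias of a Nadaraya–Watson fit is compatible with the lower law of the iterated logarithm for the kernel estimator of the error distribution. The bandwidth is $n^{-1/4+o(1)}$. The errors are unbounded and independent of the covariate, with three moments and a Lipschitz density of finite Fisher information. We find the threshold up to a factor $1+o(1)$, in both the Kolmogorov–Smirnov and the Cramér–von Mises distance, and it depends on the error tails. When the mean bias is asymptotic to $bn^{-1/2}$, $b\ne0$, the classical Kolmogorov–Smirnov lower law survives if and only if $\limsup_{x\to\infty}x^4P(|\epsilon|>x)=\infty$. For normal errors it is replaced by a law with rate $(n\log\log\log n)^{-1/2}$.

*Mathematics Subject Classification.* Primary 62G30; Secondary 60F15, 62G08.

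*Key words and phrases.* Chung's law of the iterated logarithm, nonparametric residuals, smoothing bias, shifted small balls.

## 1. Introduction

The Kolmogorov–Smirnov and Cramér–von Mises distances between an empirical distribution function (d.f.) and its mean, multiplied by $(n\log\log n)^{1/2}$, have lower limits $\pi/\sqrt8$ and $1/\sqrt8$ (Mogul'skii [9]). Niu [12] stated the same laws of the iterated logarithm (LIL) for a kernel estimator built from nonparametric regression residuals, assuming only a uniform rate for the fitted regression function. We study what the bias of the fit does to these laws. A bias of order $n^{-1/2}$ is invisible to an upper LIL. We show that it may leave a lower LIL intact, change its constant, or change its rate, according to the tails of the errors.

Expansions in probability for residual empirical processes are due to Akritas and Van Keilegom [2] and Müller, Schick and Wefelmeyer [10]. It is shown in [2] that a bandwidth of order $n^{-1/4}$ adds a drift to the Gaussian limit. Lower laws with a drift were obtained by Csáki [3] and de Acosta [1] for Brownian motion, and by Deheuvels [5] and Varron [14] for empirical processes. Their drifts lie in the Cameron–Martin space of the limit process, and the drift caused by bias does not. Kuelbs, Li and Linde [6] gave exact asymptotics for shifted balls in Hilbert space, and upper and lower bounds in Banach space. Our $L^2$ calculation is a logarithmic relative of theirs, while in the supremum norm we need bounds that match. The insensitivity of centred logarithmic small ball asymptotics to finite-dimensional perturbations is known; see Nazarov and Petrova [11]. The use of correlation inequalities for small balls follows Li [7].

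## 2. Model and estimators

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $Y=m(X)+\epsilon$ and $X\in[0,1]$. The error $\epsilon$ has d.f. $G$, density $g$, quantile function $Q$ and variance $\sigma^2$. With $h=h_n$ and $L_h=h^{-1}L(\cdot/h)$, put
$$m_n(x)=\frac{\sum_iY_iL_h(x-X_i)}{\sum_iL_h(x-X_i)},\qquad \hat\epsilon_i=Y_i-m_n(X_i).$$
Let $\hat G_n$ be the empirical d.f. of $\hat\epsilon_1,\dots,\hat\epsilon_n$, and let $\tilde G_n(x)=\int\hat G_n(x-a_ny)k(y)\,dy$. We write $\Lambda_n=\log\log n$ and
$$D_{n,\infty}=\sqrt n\sup_x|\tilde G_n(x)-G(x)|,\qquad D_{n,2}=\Big[n\int(\tilde G_n-G)^2dG\Big]^{1/2}.$$
The classical constants are $c_\infty=\pi/\sqrt8$ and $c_2=1/\sqrt8$. Our assumptions are the following.

**(A.1)** $X$ has a positive density $f\in C^1[0,1]$ and is independent of $\epsilon$, and $m\in C^2[0,1]$.

**(A.2)** $E\epsilon=0$, $E|\epsilon|^3<\infty$, $g$ is Lipschitz on $\mathbb R$, $\{g>0\}$ is an unbounded interval, and $\int g'^2/g<\infty$.

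**(A.3)** $L\in C^3(\mathbb R)$ is a symmetric density vanishing outside $[-1,1]$, and $h_n=n^{-1/4+o(1)}$.

**(A.4)** $k$ is a density with mean zero and finite variance, $a_n\ge0$, and $n\Lambda_na_n^4\to0$.

Set $f_h(x)=EL_h(x-X)$ and $\bar m_n(x)=E[YL_h(x-X)]/f_h(x)$. The normalized mean bias is
$$b_n=\sqrt n\int_0^1(\bar m_n-m)f\,dx .$$
Taylor expansion on $[h,1-h]$ and on the two boundary intervals gives $b_n=\sqrt n\,h_n^2(\kappa+o(1))$, where
$$\kappa=\int s^2L(s)ds\int_0^1\Big(\frac{m''f}2+m'f'\Big)+\big[m'(0)f(0)-m'(1)f(1)\big]\int_0^1\frac{\int_t^1sL(s)ds}{\int_{-t}^1L(s)ds}\,dt. \tag{2.1}$$
Thus $h_n\sim cn^{-1/4}$ gives $b_n\to c^2\kappa$.

The tails of $G$ enter through two functions. The first is
$$\tau(w)=\min_{|I|=w}\big[E\operatorname{dist}(\epsilon,I)^2\big]^{1/2},$$
the minimum being over closed intervals of length $w\ge0$. It is positive and convex, and decreases from $\sigma$ to $0$. The second is
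$$V(\mu)=\sum_{j\ge1}\frac{\ell_j^2}{\pi^2j^2+\mu^2},\qquad \ell_j=\sqrt2\int_{\mathbb R}\sin(\pi jG(x))\,dx .$$
For $q\in\{2,\infty\}$ and $\Lambda r^2>c_q^2$ we define the *tolerances*
$$\beta_\infty(r,\Lambda)=\inf_{w\ge0}\Big\{rw+\tau(w)\sqrt{2\Lambda-\frac{\pi^2}{4r^2}}\Big\},\qquad 
\beta_2(r,\Lambda)=\inf_{\mu>0}\Big\{V(\mu)\,(r^2\mu^2-\mu+2\Lambda)\Big\}^{1/2}.$$

The results are stated in Section 3 and proved in Section 4. Throughout, $C$ denotes a positive constant that may vary.

## 3. Main results

Assumptions (A.1)–(A.4) are in force. A positive sequence $r_n$ is *admissible* if $\liminf\Lambda_nr_n^2>c_q^2$ and $r_n^2=o(\Lambda_n)$. A set of integers is *thick* if it contains all integers of $[N,N^2]$ for arbitrarily large $N$.

**Theorem 3.1.** *Let $q\in\{2,\infty\}$. Then $\liminf\Lambda_n^{1/2}D_{n,q}\ge c_q$ a.s. Moreover, let $r_n$ be admissible.*

(1) *If $\liminf|b_n|/\beta_q(r_n,\Lambda_n)>1$, then a.s. $D_{n,q}>r_n$ for all large $n$.*

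(2) *If $\limsup|b_n|/\beta_q(r_n,\Lambda_n)<1$ along a thick set, then a.s. $D_{n,q}\le r_n$ infinitely often.*

No regular variation is required of $G$, $h_n$ or $r_n$. When the bias has exact order $n^{-1/2}$, the lower limits have a closed form. Put
$$T=\limsup_{w\to\infty}w\tau(w),\qquad \Gamma=\limsup_{\mu\to\infty}\mu V(\mu).$$

**Theorem 3.2.** *Let $b_n\to b\in\mathbb R\setminus\{0\}$. With the conventions $1/0=\infty$ and $1/\infty=0$, almost surely*
$$\liminf_{n\to\infty}\Lambda_n^{1/2}D_{n,\infty}=\Big(\frac{\pi^2}8+\frac{b^4}{32T^2}\Big)^{1/2},\qquad 
\liminf_{n\to\infty}\Lambda_n^{1/2}D_{n,2}=\frac1{\sqrt8}\Big(1+\frac{b^2}{\Gamma}\Big).$$
*Here $T=\infty$ if and only if $\limsup_{x\to\infty}x^4P(|\epsilon|>x)=\infty$, and $T=0$ if and only if $x^4P(|\epsilon|>x)\to0$.*

For Student's law $t_\nu$, write $P(|\epsilon|>x)\sim C_\nu x^{-\nu}$ and $A_\nu=\frac{2\nu}{\nu-2}\big(\frac{(\nu-2)C_\nu}{8(\nu-1)}\big)^{1/\nu}$.

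**Theorem 3.3.** *Let $b_n\to b\in\mathbb R\setminus\{0\}$. Then $\liminf D_{n,q}/\rho_{n,q}=1$ a.s., with $\rho_{n,q}$ as follows.*

| errors | $\rho_{n,\infty}$ | $\rho_{n,2}$ |
|---|---|---|
| $N(0,\sigma^2)$ | $\dfrac{\lvert b\rvert}{\sigma\sqrt{8\log\Lambda_n}}$ | $\dfrac{\sqrt2\,b^2\log\Lambda_n}{\pi^2\sigma^2\sqrt{\Lambda_n}}$ |
| standard logistic | $\dfrac{\lvert b\rvert}{2\log\Lambda_n}$ | $\dfrac{1+2b^2/\pi^2}{\sqrt{8\Lambda_n}}$ |
| $t_\nu$, $\nu>4$ | $(\lvert b\rvert/A_\nu)^{\nu/(\nu-2)}(2\Lambda_n)^{-1/(\nu-2)}$ | $(8\Lambda_n)^{-1/2}$ |
| $t_4$ | $(\pi^2/8+b^4/256)^{1/2}\Lambda_n^{-1/2}$ | $(8\Lambda_n)^{-1/2}$ |
| $t_\nu$, $3<\nu<4$ | $\pi(8\Lambda_n)^{-1/2}$ | $(8\Lambda_n)^{-1/2}$ |

For normal errors the classical laws therefore need a smaller bias. The two distances leave their classical constants in different ways.

**Theorem 3.4.** *Let $\epsilon\sim N(0,\sigma^2)$ and $0\le z<\infty$.*

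(1) *If $|b_n|(\Lambda_n/\log\Lambda_n)^{1/2}\to z$, then $\liminf\Lambda_n^{1/2}D_{n,\infty}=\max\{\pi/\sqrt8,\ z/(4\sigma)\}$ a.s.*

(2) *If $|b_n|(\log\Lambda_n)^{1/2}\to z$, then $\liminf\Lambda_n^{1/2}D_{n,2}=8^{-1/2}\big(1+4z^2/(\pi^2\sigma^2)\big)$ a.s.*

*Remark 3.1.* The reason for the dependence on the tails is that the bias fixes the signed area between $\tilde G_n$ and $G$ at about $b_n/\sqrt n$. The two curves can be close only if this area is spread far into the tails.

*Remark 3.2.* Theorems 3.3(2) and 3.4(2) of [12] need a condition on the bias. Take normal errors, $m(x)=\cos\pi x$, $f(x)=x+1/2$, $h_n=n^{-1/4}$ and $a_n=1/n$. Then $\sup|m_n-m|=O(n^{-1/3})$ a.s., by (4.1) below and $m'(0)=m'(1)=0$. So the hypotheses of those theorems hold. But $\kappa\ne0$, and both lower limits are infinite. The proof in [12] omits the term $2cg(x)$ when it estimates $\int_{-c}^cg(x+u)du$.

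## 4. Proof of main results

Let $B$ be a Brownian bridge, and let $H$ be its Cameron–Martin space, with norm $|u|_H=\|u'\|_2$. Put
$$\ell(u)=\int_{\mathbb R}u(G(x))\,dx,\qquad \phi=g\circ Q,\qquad \Pi u=u-\ell(u)\phi .$$
By (A.2), $\phi\in H$ and $\ell(\phi)=1$. Since $\int\sqrt{G(1-G)}\,dx<\infty$, we may regard $B$ as a Gaussian vector in the Banach space of continuous functions with finite norm $\|u\|_\infty+\ell(|u|)$. On this space $\ell$ is continuous.

For $u\in H$ we have $\ell(u)=-\int_0^1Qu'$, so $|\ell(u)|\le\sigma|u|_H$, and $\operatorname{Var}\ell(B)=V(0)=\sigma^2$. The same integration by parts shows that, for an interval $I$,
$$\ell_I(B):=\int_{I^c}B(G(x))\,dx\quad\text{has variance at most}\quad E\operatorname{dist}(\epsilon,I)^2 .$$

We first reduce the problem to a Gaussian one.

**Lemma 4.1.** *On a suitable probability space there are independent Brownian bridges $B^{(i)}$ such that, with $B_n=n^{-1/2}\sum_{i\le n}B^{(i)}$ and $Z_n=\Pi B_n+b_n\phi$,*
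$$\sup_x\big|\sqrt n(\tilde G_n(x)-G(x))-Z_n(G(x))\big|=o(\Lambda_n^{-1/2})\quad a.s.$$

*Proof.* Write $O^*(n^{-a})$ for a quantity that is a.s. $O(n^{-a+\delta})$ for every $\delta>0$. Split $m_n-m=e_n+v_n$, where $e_n=\bar m_n-m$. Then $e_n=O(h)$ on $[0,1]$ and $e_n=O(h^2)$ on $[h,1-h]$.

Almost surely $\max_{i\le n}(|Y_i|\vee|\epsilon_i|)\le n^{1/3}$ for large $n$, and truncation at this level changes expectations by $O(n^{-2/3})$. Apply Bernstein's inequality, on a grid of mesh $n^{-2}$, to
$$\frac1{nh}\sum_iL^{(j)}\Big(\frac{x-X_i}h\Big)\quad\text{and}\quad\frac1{nh}\sum_iY_iL^{(j)}\Big(\frac{x-X_i}h\Big),\qquad j=0,1,2 .$$
These sums are uniformly within $O^*(n^{-3/8})$ of their expectations. The expectations are bounded and $f_h$ is bounded away from zero. Hence
$$\|v_n\|_\infty+h^2\|v_n''\|_\infty=O^*(n^{-3/8}). \tag{4.1}$$

Let $\delta=1/100$, $\eta=n^{-3/8+\delta}$ and $\gamma=n^{-1/2-\delta}$. Consider the functions
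$$\psi_{x,v}(X,\epsilon)=I(\epsilon\le x+e_n(X)+v(X))-I(\epsilon\le x),\qquad |x|\le n,\quad \|v\|_\infty+h^2\|v''\|_\infty\le\eta .$$
Interpolate $v$ linearly at mesh $h\sqrt{\gamma/\eta}$, and round $x$ and the nodal values to multiples of $\gamma$. By monotonicity, this covers the class by $N$ brackets of $L^1$-width $O(\gamma)$, where
$$\log N\le Ch^{-1}\sqrt{\eta/\gamma}\,\log n=n^{5/16+\delta+o(1)} .$$
The endpoints of the brackets have variance $O(\eta)$. By Bernstein's inequality, the sample means of the $\psi_{x,v}$ differ from their expectations, uniformly and a.s., by
$$O\big(\gamma+(\eta\log N/n)^{1/2}+\log N/n\big)=O(\gamma).$$
For $|x|>n$ the sample means eventually vanish and the expectations are $O(n^{-3})$. Now take $v=v_n$, and note that $\int(e_n+v_n)^2=O^*(n^{-3/4})$. With $F_n$ the empirical d.f. of the true errors, we obtain, uniformly in $x$,
$$\hat G_n(x)=F_n(x)+g(x)\int(e_n+v_n)f+O(\gamma). \tag{4.2}$$

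Replacing the denominator $n^{-1}\sum_iL_h(x-X_i)$ of $v_n$ by $f_h(x)$ costs $O^*(n^{-3/4})$. Therefore
$$\int v_nf=\frac1n\sum_i\big[\epsilon_i\vartheta_n(X_i)+\zeta_n(X_i)\big]+O^*(n^{-3/4}),$$
where
$$\vartheta_n(y)=\int_0^1L_h(x-y)\frac{f(x)}{f_h(x)}dx,\qquad \zeta_n(y)=\int_0^1L_h(x-y)(m(y)-\bar m_n(x))\frac{f(x)}{f_h(x)}dx .$$
Here $E\zeta_n(X)=0$ and $\zeta_n=O(h)$. The function $\vartheta_n$ is bounded and equals $1+O(h)$ on $[2h,1-2h]$, so $E(\vartheta_n(X)-1)^2=O(h)$. Truncation and Bernstein's inequality give
$$\int v_nf=\frac1n\sum_i\epsilon_i+O^*(n^{-5/8}). \tag{4.3}$$

By the Komlós–Major–Tusnády theorem [4, Theorem 4.4.3], the bridges can be chosen so that $\sup|\sqrt n(F_n-G)-B_n\circ G|=O(n^{-1/2}\log^2n)$ a.s. Also $n^{-1}\sum\epsilon_i=-\int(F_n-G)dx$. Over $|x|>n^{1/3}$, the integral of $\sqrt n(F_n-G)$ is a.s. $O(n^{-1/6})$, and that of $B_n\circ G$ is centred normal with variance $O(n^{-1/3})$. Thus $n^{-1/2}\sum\epsilon_i=-\ell(B_n)+O^*(n^{-1/6})$. Together with (4.2) and (4.3), this gives $\sqrt n(\hat G_n-G)=Z_n\circ G+O(n^{-\delta})$ uniformly.

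Finally, the Hölder constant of order $1/3$ of $Z_n\circ G$ is $O^*(1)$, by Gaussian tail bounds and $|b_n|\le n^{o(1)}$. Smoothing therefore changes $Z_n\circ G$ by $O^*(n^{-1/12})$. It changes $\sqrt nG$ by $O(\sqrt na_n^2)=o(\Lambda_n^{-1/2})$. □

Fix $q$, write $\|\cdot\|=\|\cdot\|_q$, and put
$$p(r,b)=P(\|\Pi B+b\phi\|\le r).$$
We use the following facts; see [8] and, for (G3), Royen [13]. The sets $S,S'$ are closed, convex and symmetric.

**(G1)** For a centred Gaussian vector $U$, $P(U+su\in S)$ is even in $s$ and nonincreasing in $|s|$ (Anderson). In particular this holds for $p(r,b)$ as a function of $b$.

**(G2)** $P(B\in u+S)\ge e^{-|u|_H^2/2}P(B\in S)$ for $u\in H$.

**(G3)** $P(B\in S\cap S')\ge P(B\in S)P(B\in S')$.

**(G4)** $\log P(\|B\|\le r)\sim-c_q^2/r^2$ as $r\to0$. Consequently, for fixed $c>0$, $\log P(\|B\|\le r)=-c_q^2/r^2+o(\Lambda)$ as $\Lambda\to\infty$, uniformly in $r\ge c\Lambda^{-1/2}$.

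Comparison with Brownian motion through (G1) also gives
$$P\Big(\sup_{[0,\eta]}|B|\le s\Big)\ge\frac8{3\pi}e^{-\pi^2\eta/(8s^2)}. \tag{4.4}$$

The next lemma is the main estimate.

**Lemma 4.2.** *Let $\Lambda\to\infty$ along a sequence, with $\liminf\Lambda r^2>c_q^2$ and $r^2=o(\Lambda)$. Put $\beta=\beta_q(r,\Lambda)$. For each $\delta\in(0,1)$, eventually*
$$p((1-\delta)r,\beta)\le e^{-(1-\delta)\Lambda},\qquad p((1+\delta)r,(1-\delta)\beta)\ge e^{-(1+\delta)\Lambda}. \tag{4.5}$$

*Proof.* Note that $\beta\le\sigma\sqrt{2\Lambda}$. Let $A=\{u:\|u\|\le r,\ \ell(u)\ge\beta\}$. For each norm we prove the second inequality in (4.5), together with
$$P(B\in A)\le e^{-\Lambda+o(\Lambda)}. \tag{4.6}$$
We then deduce the first inequality from (4.6).

*The case $q=\infty$.* Put $R^2=2\Lambda-\pi^2/(4r^2)$. Then $R^2\asymp\Lambda$ and $R/r\to\infty$. Since $\tau(w)$ is positive and decreases to $0$,
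$$\beta/R\to0,\qquad \beta/r\to\infty .$$
Let $I=[a,a']$ minimize $r|I|+R\,[E\operatorname{dist}(\epsilon,I)^2]^{1/2}$, and write $\tau=\tau(|I|)$. Thus $\beta=r|I|+R\tau$. Eventually $a<a'$, because $\tau(0)=\sigma$ and $\beta=o(R)$.

On $A$ we have $\ell_I\ge R\tau$. Take $\theta=R/\tau$. Weighting the law of $B$ by $e^{\theta\ell_I(B)}$ translates it, so (G1) gives
$$P(B\in A)\le e^{-\theta R\tau}E\big[e^{\theta\ell_I(B)};\|B\|\le r\big]\le e^{-R^2/2}P(\|B\|\le r).$$
With (G4), this is (4.6).

For the lower bound, the first-order conditions for $I$ read $E(a-\epsilon)_+=E(\epsilon-a')_+=r\tau/R$. Hence
$$u(t)=\frac R\tau\int_0^t\big[(a-Q(s))_+-(Q(s)-a')_+\big]ds$$
rises from $0$ to $r$, stays there, and returns to $0$. Moreover $|u|_H=R$, and
$$\ell(u)=\frac R\tau E\big[\epsilon(\epsilon-a')_+-\epsilon(a-\epsilon)_+\big]=R\tau+r(a'-a)=\beta .$$
This shift leaves no room for fluctuations in the middle of $[0,1]$, so we remove its middle part. Let $\eta=\delta^3/16$. Let $\chi$ equal $0$ on $[\eta,1-\eta]$, equal $1$ outside $[\eta/2,1-\eta/2]$, and be linear in between. Then $v=\chi u$ satisfies
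$$|v|_H\le R+2r/\sqrt\eta=R+o(\sqrt\Lambda),\qquad \ell(v)\ge\beta-r\,[Q(1-\eta/2)-Q(\eta/2)]=(1-o(1))\beta .$$
Define
$$S=\big\{y:\ \|y\|_\infty\le r,\quad |y|\le\delta r/2\text{ on }[0,\eta]\cup[1-\eta,1],\quad|\ell(y)|\le1/\Lambda\big\}.$$
If $B=v+y$ with $y\in S$, then $\Pi B+\ell(v)\phi=v+y-\ell(y)\phi$, which has norm at most $(1+\delta)r$ for large $\Lambda$. By (G2)–(G4) and (4.4),
$$\log p((1+\delta)r,\ell(v))\ge-\frac{R^2}2-\frac{\pi^2}{8r^2}-\frac{\pi^2\eta}{\delta^2r^2}-o(\Lambda)\ge-(1+\delta/2)\Lambda-o(\Lambda).$$
The second inequality in (4.5) follows from (G1).

*The case $q=2$.* Put $W(\mu)=r^2\mu^2-\mu+2\Lambda$, which is positive. The function $\mu^2V(\mu)$ increases, and $W(\mu)/\mu^2$ increases for $\mu\ge4\Lambda$. Also $(VW)'(0)<0$. So $VW$ attains its minimum $\beta^2$ at some $\mu\in(0,4\Lambda]$.

Expanding $B$ in the basis $s_j(t)=\sqrt2\sin\pi jt$ gives
$$E\exp\Big(\theta\ell(B)-\frac{\mu^2}2\|B\|^2\Big)=\Big(\frac\mu{\sinh\mu}\Big)^{1/2}e^{\theta^2V(\mu)/2}.$$
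Markov's inequality with $\theta=\beta/V(\mu)$ yields
$$P(B\in A)\le\Big(\frac\mu{\sinh\mu}\Big)^{1/2}e^{(r^2\mu^2-W(\mu))/2}\le(1+2\mu)^{1/2}e^{-\Lambda},$$
which proves (4.6).

For the lower bound take
$$u=\frac\beta{V(\mu)}\sum_j\frac{\ell_js_j}{\pi^2j^2+\mu^2}.$$
Then $\ell(u)=\beta$ and $|u|_H^2+\mu^2\|u\|^2=W(\mu)$. Further, $\|u\|^2=-W(\mu)V'(\mu)/(2\mu V(\mu))$. Since $(VW)'(\mu)=0$, these identities become
$$\|u\|^2=r^2-\frac1{2\mu},\qquad \frac12|u|_H^2=\Lambda-\frac\mu4 .$$
Let
$$S=\Big\{y:\ \|y\|^2\le\frac1{2\mu},\quad\Big|\int_0^1uy\Big|\le\Lambda^{-2},\quad|\ell(y)|\le\Lambda^{-1}\Big\}.$$
If $B\in u+S$, then $\|\Pi B+\beta\phi\|\le(r^2+2\Lambda^{-2})^{1/2}+C/\Lambda\le(1+\delta)r$. By (G3) and (G4), $P(B\in S)\ge e^{-\mu/4-o(\Lambda)}$. Now (G2) and (G1) give the second inequality in (4.5).

*The first inequality.* Outside an event of probability at most $2e^{-2\Lambda}$ we have $|\ell(B)|\le2\sigma\sqrt\Lambda$. Suppose also that $\|\Pi B+\beta\phi\|\le(1-\delta)r$. Round $\beta-\ell(B)$ upwards to $s\in\Lambda^{-1}\mathbb Z$. Then $|s|\le4\sigma\sqrt\Lambda$ and $B+s\phi\in A$. There are $O(\Lambda^{3/2})$ possible values of $s$.

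Fix $\eta\in(0,1)$ and choose $\psi\in H\cap C^2[0,1]$ with $|\phi-\psi|_H\le\eta$. On $A$,
$$\Big|\int\psi'dB\Big|=\Big|\int\psi''B\Big|\le\|\psi''\|_\infty r .$$
The Cameron–Martin formula, followed by Hölder's inequality with exponents $1/(1-\eta)$ and $1/\eta$, gives
$$P(B+s\phi\in A)\le E\big[e^{s\int\phi'dB};B\in A\big]\le e^{|s|\,\|\psi''\|_\infty r}\,P(B\in A)^{1-\eta}\,e^{\eta s^2/2}.$$
As $|s|r=o(\Lambda)$, (4.6) bounds this by $\exp\{-(1-\eta-8\sigma^2\eta)\Lambda+o(\Lambda)\}$. Choose $\eta$ small and sum over $s$. □

**Lemma 4.3.** *Let $0<t_n\le\sqrt{\Lambda_n}$ and $\delta\in(0,1)$.*

(a) *If $p(t_n,b_n)\le e^{-(1+\delta)\Lambda_n}$ for all large $n$, then a.s. $\|Z_n\|>t_n-\Lambda_n^{-1}$ for all large $n$.*

(b) *If $p(t_n,b_n)\ge e^{-(1-\delta)\Lambda_n}$ on a thick set, then a.s. $\|Z_n\|\le t_n+\Lambda_n^{-1}$ infinitely often.*

*Proof.* The ordinary LIL gives $\|\Pi B_n\|_\infty=O(\sqrt{\Lambda_n})$ a.s.

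(a) By this bound we may disregard the indices with $|b_n|>\Lambda_n$. Let $n_j=\lfloor\exp(j/\log^6j)\rfloor$ for large $j$. On the block $[n_j,n_{j+1})$ we have $\Lambda_n\sim\log j$, and $n_{j+1}/n_j-1=O(\log^{-6}j)$. By Lévy's inequality and Gaussian tail bounds, the oscillation of $\Pi B_n$ over the block is a.s. $O(\log^{-5/2}j)$.

Divide the remaining indices of the block into $O(\log^6j)$ classes, on each of which $b_n$ and $t_n$ vary by at most $\log^{-2}j$. Choose a representative $n^*$ of each class. For large $j$, the inequality $\|Z_n\|\le t_n-\Lambda_n^{-1}$ implies $\|Z_{n^*}\|\le t_{n^*}$ for the representative of $n$. The latter events have total probability at most $C\sum_jj^{-1-\delta/2}\log^6j<\infty$.

(b) Let $n_j=\lfloor\exp(j^{1+\delta})\rfloor$ and
$$U_j=(n_j-n_{j-1})^{-1/2}\sum_{n_{j-1}<i\le n_j}\Pi B^{(i)} .$$
The $U_j$ are independent copies of $\Pi B$, and $\|U_j-\Pi B_{n_j}\|=O(e^{-j^\delta/3})$ a.s. If $n_j$ lies in the thick set, then $P(\|U_j+b_{n_j}\phi\|\le t_{n_j})\ge j^{-1+\delta^2}$. The sum of these bounds over $n_j\in[N,N^2]$ tends to infinity with $N$. The second Borel–Cantelli lemma completes the proof. □

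*Proof of Theorem 3.1.* By Lemma 4.1, $D_{n,q}=\|Z_n\|+o(\Lambda_n^{-1/2})$ a.s. Since $B=\Pi B+\ell(B)\phi$, (G1) and (G3) give
$$p(t,b)\le p(t,0)\le C\Lambda\,P\big(\|B\|\le t+\|\phi\|_\infty/\Lambda\big).$$
Take $t_n=c\Lambda_n^{-1/2}$ with $c<c_q$. Then (G4) and Lemma 4.3(a) prove the first assertion.

Next we record a stability property. If $\Lambda r^2\ge(1+\theta)c_q^2$, then $2\Lambda-\pi^2/(4r^2)\asymp\Lambda$ in the case $q=\infty$, and $W(\mu)\asymp r^2\mu^2+\Lambda$ in the case $q=2$. The implied constants depend only on $\theta$. Hence, for small $\delta$,
$$\frac{\beta_q(r',\Lambda')}{\beta_q(r,\Lambda)}=1+O_\theta(\delta)\quad\text{whenever}\quad\Big|\frac{r'}r-1\Big|\le\delta,\ \Big|\frac{\Lambda'}\Lambda-1\Big|\le\delta. \tag{4.7}$$

(1) Let $r'=(1+4\delta)r_n$ and $\Lambda'=(1+4\delta)\Lambda_n$. For small $\delta$, (4.7) gives $|b_n|\ge\beta_q(r',\Lambda')$ for large $n$. By Lemma 4.2 and (G1),
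$$p((1+2\delta)r_n,b_n)\le e^{-(1+2\delta)\Lambda_n}.$$
Apply Lemma 4.3(a), and note that $\Lambda_n^{-1/2}=O(r_n)$.

(2) Let $r'=(1-3\delta)r_n$ and $\Lambda'=(1-3\delta)\Lambda_n$. For small $\delta$ we have $|b_n|\le(1-\delta)\beta_q(r',\Lambda')$ on a thick set. There, for large $n$,
$$p((1-2\delta)r_n,b_n)\ge e^{-(1-2\delta)\Lambda_n}.$$
Apply Lemma 4.3(b). □

*Proof of Theorem 3.2.* Fix $c>c_q$ and put $r=c\Lambda^{-1/2}$. It suffices to show that
$$\limsup_{\Lambda\to\infty}\beta_\infty(r,\Lambda)^4=16T^2\Big(2c^2-\frac{\pi^2}4\Big),\qquad \limsup_{\Lambda\to\infty}\beta_2(r,\Lambda)^2=\Gamma(\sqrt8\,c-1). \tag{4.8}$$
Indeed, if $\limsup\beta_q<|b|$, Theorem 3.1(1) shows that the lower limit is at least $c$. If $\limsup\beta_q>|b|$, then (4.7) provides a thick set for Theorem 3.1(2), because $\Lambda_n$ varies by only $\log2$ on $[N,N^2]$. In that case the lower limit is at most $c$. Together with the lower bound $c_q$, this gives the stated constants.

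Let $q=\infty$, with $R$ as in Lemma 4.2. Then $rR=(2c^2-\pi^2/4)^{1/2}$, and $R/r$ is proportional to $\Lambda$. For $T'>T$, the choice $w=(T'R/r)^{1/2}$ gives $\beta_\infty\le2(T'rR)^{1/2}$ eventually.

Conversely, the subgradients of $\tau$ are negative and tend to $0$. Given $w$, choose $\Lambda$ so that $-r/R$ is a subgradient at $w$. Then $\Lambda\to\infty$ as $w\to\infty$, and $w$ is a minimizer. Therefore
$$\beta_\infty=rw+R\tau(w)\ge2(rR\,w\tau(w))^{1/2}.$$
This proves the first relation in (4.8).

Let $q=2$. The choice $\mu=\sqrt{2\Lambda}/r$ gives $\beta_2^2\le\mu V(\mu)(\sqrt8c-1)$, which proves the upper bound. For the converse we may assume $\Gamma>0$. By the Cauchy–Schwarz inequality,
$$V(\mu)=\max_{u\in H\setminus\{0\}}\frac{\ell(u)^2}{|u|_H^2+\mu^2\|u\|_2^2}. \tag{4.9}$$
Let $\mu_0\to\infty$ in such a way that $\Gamma_0=\mu_0V(\mu_0)\to\Gamma$. Take a maximizer $u$ at $\mu_0$ with $\|u\|_2=1$, and put $\omega=|u|_H$. Then $\sigma^2\omega^2\ge\ell(u)^2\ge\mu_0\Gamma_0$, so $\omega\to\infty$. Also $\ell(u)^2\ge2\Gamma_0\omega$, so (4.9) gives
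$$V(\mu)\ge\frac{2\Gamma_0\omega}{\omega^2+\mu^2}\qquad\text{for all }\mu .$$
Choose $\Lambda=c\omega/\sqrt2$. Then
$$W(\mu)=r^2(\mu^2+\omega^2)-\mu\ge(\mu^2+\omega^2)\Big(r^2-\frac1{2\omega}\Big).$$
Hence $\beta_2^2\ge\Gamma_0(2\omega r^2-1)=\Gamma_0(\sqrt8c-1)$, and (4.8) is proved.

Finally, let $I$ be optimal in $\tau(w)$. The first-order condition says that the projection of $\epsilon$ onto $I$ has mean $E\epsilon=0$. So $0\in I$, and
$$w^2P(|\epsilon|>2w)\le\tau(w)^2\le E(|\epsilon|-w/2)_+^2=\int_{w/2}^\infty(2x-w)P(|\epsilon|>x)\,dx .$$
These bounds give the two statements about $T$. □

*Proof of Theorem 3.3.* All the laws are symmetric, so by convexity $\tau(w)^2=E(|\epsilon|-w/2)_+^2$. In the normal, logistic and Student cases, respectively,
$$\log\tau(w)\sim-\frac{w^2}{16\sigma^2},\qquad\log\tau(w)\sim-\frac w4,\qquad\tau(w)^2\sim\frac{2C_\nu(w/2)^{2-\nu}}{(\nu-1)(\nu-2)}.$$
Minimizing $rw+R\tau(w)$ as $R/r\to\infty$, we obtain in the same order
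$$\beta_\infty\sim4\sigma r\sqrt{\log(R/r)},\qquad\beta_\infty\sim4r\log(R/r),\qquad\beta_\infty\sim A_\nu r^{1-2/\nu}R^{2/\nu}. \tag{4.10}$$
In the first three rows of the table, $r_n=\theta\rho_{n,\infty}$ is admissible for every $\theta>0$, and $R^2\sim2\Lambda_n$. By (4.10), $\beta_\infty(r_n,\Lambda_n)$ tends to $\theta|b|$, $\theta|b|$ and $\theta^{1-2/\nu}|b|$, respectively. Theorem 3.1 gives these three entries. For $t_4$ we have $C_4=6$ and $T^2=8$, while $T=\infty$ for $\nu<4$. The other two entries of this column thus follow from Theorem 3.2.

We turn to $q=2$. For Student's laws, insert in (4.9) the tent function of height one on $[0,2/\mu]$. This gives
$$\mu V(\mu)\ge C^{-1}\Big[Q\Big(\frac3{2\mu}\Big)-Q\Big(\frac1{2\mu}\Big)\Big]^2\to\infty,$$
so $\Gamma=\infty$ and Theorem 3.2 applies.

For the logistic and normal laws, $Q'$ decreases on $(0,1/2)$, and $a(t)=tQ'(t)$ is slowly varying at $0$. Specifically, $a(t)\to1$ in the logistic case and $a(t)\sim\sigma(2\log(1/t))^{-1/2}$ in the normal case. By symmetry $\ell_j=0$ for even $j$. For odd $j$,
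$$\ell_j=2\sqrt2\int_0^{1/2}\frac{\sin\pi jt}t\,a(t)\,dt\sim\sqrt2\,\pi\,a(1/j).$$
To see this, use slow variation on $(0,M/j)$, bound the rest by $Ca(1/j)/M$ with the second mean value theorem, and let $M\to\infty$. Summing over odd $j$ gives
$$\mu V(\mu)\sim\frac{\pi^2}2\,a(1/\mu)^2 .$$
For the logistic law, therefore, $\Gamma=\pi^2/2$, and Theorem 3.2 applies.

For the normal law, $\mu V(\mu)\sim\pi^2\sigma^2/(4\log\mu)$. If $r=\Lambda^{-1/2+o(1)}$ is admissible, it follows that
$$\beta_2(r,\Lambda)^2\sim\frac{\pi^2\sigma^2}{4\log\Lambda}\,\big(r\sqrt{8\Lambda}-1\big). \tag{4.11}$$
The upper bound comes from $\mu=\sqrt{2\Lambda}/r$. For the lower bound, note that $W(\mu)/\mu\ge r\sqrt{8\Lambda}-1$ and that the minimizer is at most $4\Lambda$. The minimizer also tends to infinity, since otherwise $\beta_2^2$ would be of order $\Lambda$ along a subsequence. With $r_n=\theta\rho_{n,2}$, (4.11) gives $\beta_2^2\to\theta b^2$, and Theorem 3.1 yields the last entry. □

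*Proof of Theorem 3.4.* Let $r_n=c\Lambda_n^{-1/2}$ with $c>c_q$. For $q=\infty$ we have $R/r_n\asymp\Lambda_n$. By (4.10) and (4.11),
$$\beta_\infty(r_n,\Lambda_n)\sim4\sigma c\Big(\frac{\log\Lambda_n}{\Lambda_n}\Big)^{1/2},\qquad \beta_2(r_n,\Lambda_n)^2\sim\frac{\pi^2\sigma^2(\sqrt8c-1)}{4\log\Lambda_n}.$$
Both statements now follow from Theorem 3.1, including its first assertion. □

## References

[1] A. de Acosta, *Small deviations in the functional central limit theorem with applications to functional laws of the iterated logarithm*, Ann. Probab. **11** (1983), 78–101.

[2] M. G. Akritas and I. Van Keilegom, *Non-parametric estimation of the residual distribution*, Scand. J. Statist. **28** (2001), 549–567.

[3] E. Csáki, *A relation between Chung's and Strassen's laws of the iterated logarithm*, Z. Wahrsch. Verw. Gebiete **54** (1980), 287–301.

[4] M. Csörgő and P. Révész, *Strong approximations in probability and statistics*, Academic Press, New York, 1981.

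[5] P. Deheuvels, *Chung-type functional laws of the iterated logarithm for tail empirical processes*, Ann. Inst. H. Poincaré Probab. Statist. **36** (2000), 583–616.

[6] J. Kuelbs, W. V. Li, and W. Linde, *The Gaussian measure of shifted balls*, Probab. Theory Related Fields **98** (1994), 143–162.

[7] W. V. Li, *A Gaussian correlation inequality and its applications to small ball probabilities*, Electron. Comm. Probab. **4** (1999), 111–118.

[8] W. V. Li and Q.-M. Shao, *Gaussian processes: inequalities, small ball probabilities and applications*, Handbook of Statistics **19**, North-Holland, Amsterdam, 2001, 533–597.

[9] A. A. Mogul'skii, *On the law of iterated logarithm in Chung's form for functional spaces*, Teor. Veroyatnost. i Primenen. **24** (1979), 399–407.

[10] U. U. Müller, A. Schick, and W. Wefelmeyer, *Estimating the error distribution function in nonparametric regression*, technical report, 2004, arXiv:1810.01645.

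[11] A. Nazarov and Yu. Petrova, *$L_2$-small ball asymptotics for Gaussian random functions: a survey*, arXiv:2305.08927.

[12] S.-L. Niu, *LIL for kernel estimator of error distribution in regression model*, J. Korean Math. Soc. **44** (2007), 835–844.

[13] T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. **48** (2014), 139–145.

[14] D. Varron, *Clustering rates and Chung type functional laws of the iterated logarithm for empirical and quantile processes*, arXiv:1201.5521.
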